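\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\Kick}{\mathrm{Kick}}
\newcommand{\Drift}{\mathrm{Drift}}
\newcommand{\tvert}{|\!|\!|}

\title[The power of the auxiliary distribution]{On the Power of the Auxiliary Distribution in the Alternating Directions HMC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
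With Gaussian momenta, Metropolis-adjusted Hamiltonian Monte Carlo (HMC) needs of order $d^{1/4}$ leapfrog steps in dimension $d$. This exponent is usually attributed to the second order of the integrator. We show that it can be removed by changing only the auxiliary distribution.

For posteriors with a Gaussian prior and an asymptotically linear log-likelihood, Alternating Directions HMC with a fixed leapfrog step can reproduce HMC with any palindromic splitting integrator, at a constant factor in cost. The auxiliary distribution is smooth, strongly log-concave and independent of the data. On a class that contains incoherent logistic regression and non-Gaussian product targets, the algorithm then mixes from a cold start in $O(d^{\epsilon})$ leapfrog steps, for every $\epsilon>0$. Every Gaussian auxiliary distribution needs $\Omega(d^{1/4})$ steps on this class. Gradient noise cannot be removed in this way: with variance $\sigma^2$ per coordinate, every auxiliary distribution needs $\Omega(d\sigma^2)$ oracle calls or $\Omega(d)$ Metropolis steps.
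\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo samples a \emph{target} $\pi\propto e^{-U}$ on $\Real^d$ with the help of an \emph{auxiliary} distribution $\bbg\propto e^{-V}$. It draws a momentum from $\bbg$, takes $K$ leapfrog steps for the energy $U(q)+V(p)$, and accepts or rejects the result. The target is given, while the kinetic energy $V$ is chosen by the user. This paper asks how much that choice can achieve.

{\bf General auxiliary distributions.} Ghosh, Lu and Nowicki~\cite{GLN1,GLN2} introduced Alternating Directions HMC (AD-HMC), which is reversible for every $\bbg$, symmetric or not. Their experiments show gains from non-Gaussian choices. In~\cite{GLN2} they study smooth strongly convex $V$, with exact or stochastic gradients, and aim at rates that depend less on the dimension than the known ones. The question behind that work is whether some auxiliary distribution improves the \emph{order} of the cost in $d$.

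There are good reasons to expect that none does. For a fixed smooth $V$ the leapfrog integrator has order two, and the exponent $1/4$ is derived from that order. Splitting integrators of higher order need negative coefficients~\cite{Sheng}, while all leapfrog kicks are positive. We nevertheless show that the exponent can be made arbitrarily small, with a kinetic energy that satisfies the assumptions of~\cite{GLN2}.

{\bf Stochastic gradients.} The second source of rejections in~\cite{GLN2} is the noise of the gradient oracle. For this source we prove the opposite conclusion: there is a lower bound that holds for every $V$.

\textbf{Literature review.}
For Gaussian momenta, the $d^{1/4}$ law was derived for Gaussian targets in~\cite{KP} and for product targets in~\cite{Beskos}. Mixing bounds of this order are known from a warm start~\cite{CGJ} and after a preliminary unadjusted phase~\cite{ZAC}. The dependence on the condition number is improved in~\cite{BR,Ober}, and lower bounds appear in~\cite{LST}. For other kinetic energies, the analysis in~\cite{LFR} concerns tail behaviour and geometric ergodicity. The heuristic in~\cite[Sec.~4.2.3]{Bet17} favours Gaussian momenta in high dimension, and the gains measured in~\cite{Almanac} are modest. We know of no earlier result in which a change of $V$ alone takes the exponent below $1/4$.

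Smaller exponents are known for \emph{other algorithms}. These include HMC with higher order integrators~\cite{CG,Yoshida}, collocation methods on incoherent models~\cite{LSV}, and a recent sampler with unrestricted computation between queries~\cite{OpenAI}. Our statements concern leapfrog HMC and not the oracle complexity of sampling. The poor scaling of HMC under subsampling was argued in~\cite{Bet15}, and the loss of acceptance caused by a Gaussian error in the energy is familiar from~\cite{CD}. High-accuracy samplers for stochastic oracles are given in~\cite{CCDR}.

\textbf{Summary of our contributions}

{\bf Emulation:} Any palindromic splitting integrator can be built into a strongly convex kinetic energy, and ordinary leapfrog steps then carry it out (Theorem~\ref{thm:emulation}).

{\bf Convergence:} For regression models with $m$ incoherent observations, AD-HMC started from the prior reaches total variation error $\delta$ in $O(((d+m)/\delta)^\epsilon)$ leapfrog steps (Theorem~\ref{thm:main}). Gaussian auxiliary distributions need $\Omega(d^{1/4})$ steps (Proposition~\ref{pro:gauss}).

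{\bf Quality of the oracle:} With stochastic gradients the cost is at least linear in $d$, whatever the auxiliary distribution (Theorem~\ref{thm:noise}).

{\bf Methods:} We leave the regime of small steps. Between visits to the bulk of $\pi$, the trajectory travels far into the tails, where the force is that of the prior up to a constant. The large part of the momentum acts as a program counter. The small part is rearranged so that the next kick has the effect we want, which may be that of a negative kick. We borrow two tools. One is the elementary approximate form of Alberti's Lusin theorem for gradients~\cite{Alberti}. The other is Whitehead's factorization into block shears~\cite{Milnor}; similar factorizations are used for normalizing flows in~\cite{KMR}.

\textbf{Organization of the paper.}
Sec.~\ref{sec:alg} fixes the algorithms and the assumptions. Sec.~\ref{sec:conv} contains the convergence results, Sec.~\ref{sec:ram} the lower bounds, and Sec.~\ref{sec:concl} the conclusions. The two main lemmata are proved in the appendices.

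\section{Algorithms and Assumptions}
\label{sec:alg}

\subsection*{Definitions, Notations and Assumptions}
Throughout, $d\ge3$, $|\cdot|$ is the Euclidean norm, and $d_{TV}$ is the total variation distance. The class $\calS_{\ell,L}$ consists of the $\ell$-strongly convex functions with $L$-Lipschitz gradient.

\begin{defn}
A kinetic energy $V$ is \emph{regular} if it is $C^\infty$, belongs to $\calS_{\ell_V,L_V}$ for some $0<\ell_V\le L_V<\infty$, and has a bounded third derivative.
\end{defn}

A regular $V$ satisfies Assumptions 1 and 2 of~\cite{GLN2}. Our targets are posteriors for the prior $\calN(0,I)$.

\begin{asm}
\label{asm:tail}
Fix $\ell,L,G,\gamma>0$, a unit vector $\theta$, and a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$. The potential $U(q)=|q|^2/2+W(q)$ belongs to $\calS_{\ell,L}$, and $|\nabla W|\le G$. Moreover, there are vectors $c_+,c_-$ such that
\[
|\nabla W(\pm t\theta+y)-c_\pm|\le\omega(t)\qquad\text{for } t>0,\ |y|\le\gamma t .
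\]
\end{asm}

We write $\calU$ for the class of all such $U$. The vectors $c_\pm$ depend on $U$ and are unknown to the algorithm. The class $\calU$ is closed under $U\mapsto U(-\,\cdot)$. For rates we use a more specific model, with the incoherence condition of~\cite{LSV}.

\begin{asm}
\label{asm:ridge}
Fix positive constants $M_0,M_1,\dots$. The potential is
\[
U(q)=\frac{|q|^2}2+\sum_{j=1}^m\phi_j(\langle A_j,q\rangle),\qquad \max_i\sum_j|\langle A_i,A_j\rangle|\le M_0 .
\]
Each $\phi_j$ is smooth and convex, with $|\phi_j^{(k)}|\le M_k$ for $k\ge1$, and $|\phi_j'(\pm t)-\phi_j'(\pm\infty)|\le M_1/t$ for $t>0$.
\end{asm}

Logistic regression has $\phi_j(t)=\log(1+e^{\pm t})$. Orthonormal vectors $A_j$ give product targets in an arbitrary basis.

\subsection*{Hamiltonian Monte Carlo Algorithms}

\textbf{Alternating directions.}
Let $\Phi$ be a volume-preserving bijection of $\Real^{2d}$. From the state $q$, draw independent $p,p'\sim\bbg$ and compute
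\begin{gather*}
(\hat q,\hat p)=\Phi(q,p),\qquad (q^*,p^*)=\Phi^{-1}(\hat q,p'),\\
\Delta=U(q^*)+V(p^*)+V(\hat p)-U(q)-V(p)-V(p').
\end{gather*}
Move to $q^*$ with probability $\min\{1,e^{-\Delta}\}$, and otherwise stay at $q$. The map
\begin{equation}
\label{eq:Gamma}
\Gamma(q,p,p')=(q^*,p^*,\hat p)
\end{equation}
is a volume-preserving involution. Hence the chain is $\pi$-reversible, and $\ex e^{-\Delta}=1$ at stationarity.

\textbf{AD-HMC.}
A leapfrog step of size $\eta$ consists of the updates
\[
p\leftarrow p-\tfrac\eta2\nabla U(q),\qquad q\leftarrow q+\eta\nabla V(p),\qquad p\leftarrow p-\tfrac\eta2\nabla U(q).
\]
AD-HMC takes $\Phi$ to be $K$ such steps, so that $\Phi^{-1}$ is $K$ steps of size $-\eta$. This is Algorithm 2 of~\cite{GLN2} with exact gradients. We denote its kernel by $\calP_U$.

\textbf{Stochastic gradient AD-HMC.}
Here each of the $2K+2$ gradient evaluations of an iteration is replaced by an independent unbiased estimate. The Metropolis step still uses $U$. The chain remains reversible, because \eqref{eq:Gamma} extends to an involution that exchanges and reverses the two noise sequences.

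\textbf{Splitting integrators.}
For real $a$ and $b$, let
\[
\Kick(b):(q,v)\mapsto(q,v-b\nabla U(q)),\qquad \Drift(a):(q,v)\mapsto(q+av,v).
\]
An \emph{$N$-stage palindromic splitting} $\Psi_U$ applies
\[
\Kick(b_1),\ \Drift(a_1),\ \dots,\ \Kick(b_N),\ \Drift(a_N),
\]
and then the same maps in reverse order. The coefficients may have either sign. We write $\calQ_U$ for the alternating directions kernel with $\Phi=\Psi_U$ and $\bbg=\calN(0,I)$.

\subsection*{Preliminary Results}

\begin{lem}
\label{lem:ridge}
Suppose that Assumption~\ref{asm:ridge} holds and that
\begin{equation}
\label{eq:generic}
|\langle A_j,\theta\rangle|\ge2\gamma|A_j|\qquad\text{for all }j.
\end{equation}
Then Assumption~\ref{asm:tail} holds with $\ell=1$, $L=1+M_0M_2$, $G=M_1\sqrt{M_0m}$ and $\omega(t)=mM_1/(\gamma t)$. For any fixed $A_j$, a uniformly random $\theta$ satisfies \eqref{eq:generic} with probability at least $1-2m\gamma\sqrt d$.
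\end{lem}
\begin{proof}
Let $A$ be the matrix with rows $A_j$. Then $\|A\|^2=\|AA^T\|\le M_0$, which gives $L$ and $G$. At $q=\pm t\theta+y$ we have $|\langle A_j,q\rangle|\ge\gamma t|A_j|$, and the sign is that of $\pm\langle A_j,\theta\rangle$. So $A_j\phi_j'(\langle A_j,q\rangle)$ is within $M_1/(\gamma t)$ of its limit. Finally, a coordinate of a uniform unit vector has density at most $\sqrt d/2$.
\end{proof}

\begin{lem}
\label{lem:transport}
If $\Gamma,\Gamma'$ are volume-preserving bijections and $f\ge0$ is integrable, then
\begin{equation}
\label{eq:transport}
\|f\circ\Gamma'^{-1}-f\circ\Gamma^{-1}\|_1=2\int(f-f\circ\Gamma^{-1}\circ\Gamma')_+ .
\end{equation}
Suppose that volume-preserving bijections $\Gamma_i$ converge locally in measure to a volume-preserving homeomorphism $\Gamma$, and that $f_i\to f$ in $L^1$. Then $f_i\circ\Gamma_i^{-1}\to f\circ\Gamma^{-1}$ in $L^1$.
\end{lem}
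\begin{proof}
The two functions on the left of \eqref{eq:transport} have the same integral, so the identity follows by a change of variables. For the second claim, composition is an isometry of $L^1$, so we may assume that $f_i=f$ is continuous with compact support. Then apply dominated convergence in \eqref{eq:transport}.
\end{proof}

\section{Convergence of AD-HMC with a Designed Auxiliary Distribution}
\label{sec:conv}

The key lemma says that leapfrog steps of unit size can follow any splitting integrator, simultaneously for all targets in $\calU$.

\begin{lem}
\label{lem:key}
There is an absolute constant $C_0$ with the following property. Fix $\calU$, an $N$-stage palindromic splitting, and $r,\epsilon>0$. Then there are a regular kinetic energy $V$, a matrix $\Lambda$ with $\det\Lambda=1$, and an integer $K\le C_0N$ such that:
\begin{enumerate}
\item[(i)] $\big|V(\Lambda^{-1}v)-|v|^2/2\big|\le\epsilon$ for $|v|\le r$;
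\item[(ii)] for every $U\in\calU$, the map $\Phi_U$ of $K$ leapfrog steps of size $\eta=1$, written in the variables $z=(q,\Lambda p)$, satisfies
\[
\mathrm{Leb}\{z:\ |z|\le r,\ |\Phi_U(z)-\Psi_U(z)|>\epsilon\}\le\epsilon .
\]
\end{enumerate}
\end{lem}

The proof is in Appendices~\ref{app:words} and~\ref{app:key}. The lemma carries over to the Markov chains.

\begin{thm}
\label{thm:emulation}
Fix $\calU$, an $N$-stage palindromic splitting, an absolutely continuous initial law $\mu_0$, an integer $n$, and $\delta>0$. There are a regular kinetic energy $V$ and $K\le C_0N$ such that AD-HMC with $\eta=1$ satisfies
\[
\sup_{U\in\calU}\ \max_{j\le n}\ d_{TV}(\mu_0\calP_U^j,\ \mu_0\calQ_U^j)\le\delta .
\]
Moreover, $\bbg$ is within total variation distance $\delta$ of a Gaussian.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:key} with $r=i$ and $\epsilon=1/i$, and use $v=\Lambda p$ as the momentum variable. In this variable the kinetic energies $V_i$ are convex and converge locally uniformly to $|v|^2/2$. By convexity, $V_i(v)\ge|v|/2-1$ for all $v$ when $i$ is large. Hence the densities $\bbg_i$ converge in $L^1$ to the standard Gaussian density.

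Let $\calP_{i,U}$ be the kernel for $V_i$. It suffices to show that every sequence $U_i\in\calU$ has a subsequence along which $d_{TV}(\mu_0\calP_{i,U_i}^j,\mu_0\calQ_{U_i}^j)\to0$ for all $j\le n$. Normalize $U_i(0)=0$. By the Arzel\`a--Ascoli theorem we may assume that $U_i\to U$ locally in $C^1$. Then $\Psi_{U_i}\to\Psi_U$ locally uniformly, and by (ii) the forward leapfrog maps converge to $\Psi_U$ locally in measure.

The substitution $q\mapsto-q$ turns backward leapfrog steps for $U_i$ into forward steps for $U_i(-\,\cdot)\in\calU$. It also changes the sign of every coefficient of the splitting, which inverts a palindromic splitting. So the backward maps converge to $\Psi_U^{-1}$ locally in measure. All these maps preserve volume and their limits are continuous. Therefore the maps $\Gamma_i$ of \eqref{eq:Gamma}, and the acceptance probabilities $\alpha_i$, converge locally in measure to those of $\calQ_U$.

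For a density $f$, put $F_i=f\otimes\bbg_i\otimes\bbg_i$. The density after one iteration is the $q$-marginal of
\[
F_i(1-\alpha_i)+(F_i\alpha_i)\circ\Gamma_i^{-1}.
\]
By Lemma~\ref{lem:transport}, $\calP_{i,U_i}\to\calQ_U$ strongly as operators on densities. The same argument gives $\calQ_{U_i}\to\calQ_U$. These operators are contractions of $L^1$, so their powers converge strongly as well.
\end{proof}

Next we need a fast chain to emulate. The following bound is a nonasymptotic form of the familiar gain from higher order integrators~\cite{CG}. Its proof is in Appendix~\ref{app:high}.

\begin{lem}
\label{lem:high}
For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and $(M_k)$, with the following property. For all $d$, $m$ and $\delta\in(0,1/2)$ there are an integer $n\le C\log((d+m)/\delta)$ and an $N$-stage palindromic splitting with $nN\le C((d+m)/\delta)^\epsilon$, such that
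\[
d_{TV}(\calN(0,I)\calQ_U^n,\pi)\le\delta
\]
for every $U$ satisfying Assumption~\ref{asm:ridge}.
\end{lem}

This leads to the main result.

\begin{thm}
\label{thm:main}
For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and $(M_k)$, with the following property. For all $d,m,\theta,\gamma$ and $\delta\in(0,1/2)$ there are a regular kinetic energy $V$ and integers $n,K$ with
\[
n\le C\log\frac{d+m}\delta,\qquad nK\le C\Big(\frac{d+m}{\delta}\Big)^{\epsilon},
\]
such that AD-HMC with $K$ leapfrog steps of size $1$ satisfies
\[
d_{TV}(\calN(0,I)\calP_U^j,\pi)\le\delta\qquad\text{for all } j\ge n
\]
and for every $U$ satisfying Assumption~\ref{asm:ridge} and \eqref{eq:generic}.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:high} with $\delta/2$. Then apply Theorem~\ref{thm:emulation}, with $\delta/2$, to the class $\calU$ given by Lemma~\ref{lem:ridge}. Since $\pi$ is invariant for $\calP_U$, the distance does not increase after iteration $n$.
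\end{proof}

\begin{rem}
The cost does not depend on $\gamma$. Condition \eqref{eq:generic} can therefore be met without looking at the data. Take $\gamma=\delta/(2m\sqrt d)$ and draw $\theta$ uniformly. For each target, the condition then holds with probability at least $1-\delta$. For product targets in the standard basis, the fixed choice $\theta=d^{-1/2}(1,\dots,1)$ works.
\end{rem}

\begin{rem}
\label{rem:limits}
The ratio $L_V/\ell_V$ produced by the proof is very large and depends on $d$ and $\delta$. The trajectory also relies on cancellations between very large numbers, and we assume exact arithmetic. The theorem shows what an auxiliary distribution can achieve; we do not propose this $V$ for practical use. It is consistent that $\bbg$ is nearly Gaussian, because the integrator evaluates $\nabla V$ at momenta where $\bbg$ has almost no mass.
\end{rem}

\section{Ramifications}
\label{sec:ram}

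We now show that Theorem~\ref{thm:main} fails for Gaussian auxiliary distributions, and that it fails for all auxiliary distributions when the gradient is noisy. Both proofs use the targets
\[
U_b(q)=|q|^2/2-\langle b,q\rangle,\qquad \pi_b=\calN(b,I).
\]
For $|b|=1$ they satisfy Assumption~\ref{asm:ridge} with $m=d$, $A_j=e_j$ and $M_k=1$. For a unit vector $u$, define the mean squared jump at stationarity,
\[
\mathcal J(u)=\ex\big[\min\{1,e^{-\Delta}\}\langle u,q^*-q\rangle^2\big]\le\ex\big[e^{-\Delta/2}\langle u,q^*-q\rangle^2\big].
\]
By translation invariance of the algorithm, $\mathcal J$ does not depend on $b$.

\begin{lem}
\label{lem:jump}
Let $|b|=1$. If the chain started from $\calN(0,I)$ is within total variation distance $1/4$ of $\pi_b$ after $n$ iterations, then $n\mathcal J(b)\ge1/400$.
\end{lem}
\begin{proof}
Let $f(q)$ be $\langle b,q\rangle$ clipped to $[0,1]$. Its means under $\pi_b$ and under $\calN(0,I)$ differ by more than $1/3$. So $|\ex f(q_n)-\ex f(q_0)|\ge1/12$.

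At stationarity, $\ex\langle b,q_n-q_0\rangle^2\le n\mathcal J(b)$, by reversibility and the inequality $1-x^n\le n(1-x)$ on $[-1,1]$. The initial density has squared norm $e$ in $L^2(\pi_b)$. The Cauchy--Schwarz inequality gives $1/144\le e\,n\mathcal J(b)$.
\end{proof}

\textbf{Gaussian auxiliary distributions.}
The next statement is the classical law~\cite{KP,Beskos}, in a form that covers AD-HMC with any covariance and any trajectory length.

\begin{pro}
\label{pro:gauss}
There is an absolute constant $c>0$ with the following property. For every Gaussian $\bbg$ and all $\eta,K$, there is a unit vector $b$ such that AD-HMC, started from $\calN(0,I)$, needs $nK\ge c\,d^{1/4}$ to come within $1/4$ of $\pi_b$.
\end{pro}
\begin{proof}
We compute $\mathcal J$ at $b=0$. Centre $\bbg$, diagonalize its covariance, and rescale the momenta. Each coordinate is then a standard oscillator with its own step size $h$. Put $\zeta=h^2/4$. The matrix of $K$ steps is
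\[
\begin{pmatrix}a&\beta\\-(1-\zeta)\beta&a\end{pmatrix},\qquad a^2+(1-\zeta)\beta^2=1 .
\]
Here $a$ and $\beta/h$ are Chebyshev polynomials in $1-h^2/2$, of the first and second kind and of degrees $K$ and $K-1$. Given $q$, the proposal $q^*$ is normal with mean $a^2q$ and variance $\tau=\beta^2(1+a^2)$. If $\zeta\le1$, then $|a|\le1$ and $|\beta|\le Kh$, so $\tau\le8\zeta K^2$. In all cases, therefore,
\begin{equation}
\label{eq:tau}
\zeta^2\tau\ge x(\tau):=\min\{\tau,\ \tau^3/(64K^4)\}.
\end{equation}

If $\tau=0$ in some coordinate, that coordinate never moves. Assume that this does not happen. The steps conserve $p^2+(1-\zeta)q^2$, so the coordinate contributes $\Delta'=\zeta(q^{*2}-q^2)/2$ to $\Delta$. Tilt the law of $(q,q^*)$ by $e^{-\Delta'/2}$. The resulting precision matrix has diagonal entries $1/\tau+\zeta/2$ and off-diagonal entries $-a^2/\tau$. The tilt changes its determinant from $1/\tau$ to $1/\tau+\zeta^2/4$. Hence $\ex e^{-\Delta'/2}=(1+\zeta^2\tau/4)^{-1/2}$, and $q^*-q$ has variance at most $2\tau$ under the tilted law.

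Let $u$ be the coordinate direction with the smallest $\tau$. By independence and \eqref{eq:tau},
\[
\mathcal J(u)\le\frac{2\tau}{(1+x(\tau)/4)^{d/2}}\le\frac{2\tau}{1+d\,x(\tau)/8}\le16\,(K^4/d)^{1/3}.
\]
Lemma~\ref{lem:jump} with $b=u$ gives $(nK)^4\ge n^3K^4\ge d/6400^3$.
\end{proof}

\textbf{Stochastic gradients.}
Let the oracle return $\nabla U_b(q)+\xi$, with a fresh $\xi\sim\calN(0,\sigma^2I)$ at each call. This oracle satisfies Assumption 3 of~\cite{GLN2}.

\begin{thm}
\label{thm:noise}
Let $V$ be any $C^1$ function with $e^{-V}$ integrable, and let $\eta,K$ be arbitrary. Write $k=2K+2$ for the number of oracle calls per iteration. There is a unit vector $b$ such that stochastic gradient AD-HMC, started from $\calN(0,I)$, needs
\[
n+\frac{nk}{\sigma^2}\ge\frac d{1200}
\]
to come within $1/4$ of $\pi_b$ in $n$ iterations.
\end{thm}
\begin{proof}
Since $\mathcal J$ does not depend on $b$, we may compute it with $b\sim\calN(0,\lambda I)$ and $q\sim\pi_b$. Let $\mathcal F$ be generated by $q,p,p'$ and the oracle replies. The whole proposal is $\mathcal F$-measurable. Each query point minus its reply equals $b-\xi$. So, given $\mathcal F$, the vector $b$ is Gaussian with covariance $wI$, where $1/w=1/\lambda+1+k/\sigma^2$.

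The energy change $\Delta$ is an $\mathcal F$-measurable term minus $\langle b,q^*-q\rangle$. It is therefore conditionally Gaussian with variance $w|q^*-q|^2$, and
\[
\ex[e^{-\Delta/2}\mid\mathcal F]=\ex[e^{-\Delta}\mid\mathcal F]^{1/2}\,e^{-w|q^*-q|^2/8}.
\]
For fixed $b$ and fixed noise the proposal map preserves volume, so $\ex e^{-\Delta}=1$. Jensen's inequality now gives
\[
\sum_{i=1}^d\mathcal J(e_i)\le\sup_{x\ge0}xe^{-wx/8}\le3/w .
\]
Let $\lambda\to\infty$. Some coordinate vector has $\mathcal J(e_i)\le3(1+k/\sigma^2)/d$. Apply Lemma~\ref{lem:jump} with $b=e_i$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

On smooth incoherent regression posteriors, a strongly log-concave auxiliary distribution lowers the dimension exponent of leapfrog AD-HMC from $1/4$ to any positive number. So the second order of the integrator does not imply a polynomial lower bound once the kinetic energy is free. The cost of gradient noise, in contrast, persists for every kinetic energy.

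Our construction uses a Gaussian prior, an asymmetric $V$, and a large ratio $L_V/\ell_V$. We do not know whether the exponent $1/4$ can be beaten on the same class with $L_V/\ell_V$ bounded independently of $d$. The case of targets whose curvature at infinity is unknown also remains open.

\begin{thebibliography}{99}
\bibitem{Alberti} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100, 1991.
\bibitem{Beskos} A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} 19, 2013.
\bibitem{Bet15} M. Betancourt. The fundamental incompatibility of scalable Hamiltonian Monte Carlo and naive data subsampling. \emph{ICML}, 2015.
\bibitem{Bet17} M. Betancourt. A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434.
\bibitem{BR} N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
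\bibitem{CD} D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110, 1999.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem{CGJ} Y. Chen, K. Gatmiry and M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
\bibitem{CV} Z. Chen and S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. \emph{Theory of Computing} 18, 2022.
\bibitem{CG} M. Creutz and A. Gocksch. Higher-order hybrid Monte Carlo algorithms. \emph{Phys. Rev. Lett.} 63, 1989.
\bibitem{GLN1} S. Ghosh, Y. Lu and T. Nowicki. Hamiltonian Monte Carlo with asymmetrical momentum distributions. arXiv:2110.12907.
\bibitem{GLN2} S. Ghosh, Y. Lu and T. Nowicki. On convergence of the alternating directions SGHMC algorithm. arXiv preprint, May 2024.
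\bibitem{KP} A. D. Kennedy and B. Pendleton. Acceptances and autocorrelations in hybrid Monte Carlo. \emph{Nucl. Phys. B Proc. Suppl.} 20, 1991.
\bibitem{KMR} F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}, 2021.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{NeurIPS}, 2021.
\bibitem{LSV} Y. T. Lee, Z. Song and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
\bibitem{LFR} S. Livingstone, M. Faulkner and G. Roberts. Kinetic energy choice in Hamiltonian/hybrid Monte Carlo. \emph{Biometrika} 106, 2019.
\bibitem{Milnor} J. Milnor. \emph{Introduction to Algebraic K-Theory}. Princeton University Press, 1971.
\bibitem{Ober} S. Oberd\"orster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
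\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{Sheng} Q. Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.} 9, 1989.
\bibitem{Almanac} J. Silva Lafaurie et al. Almanac: HMC sampling with bounded velocity. arXiv:2601.19390.
\bibitem{Yoshida} H. Yoshida. Construction of higher order symplectic integrators. \emph{Phys. Lett. A} 150, 1990.
\bibitem{ZAC} M. S. Zhang, J. M. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
\end{thebibliography}

\appendix

\bigskip
Appendix~\ref{app:words} describes the maps that can be produced in the tails of the target. Appendix~\ref{app:key} assembles them into one convex kinetic energy. Appendix~\ref{app:high} analyses the emulated chain.

\section{Compositions of Shears}
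\label{app:words}

For a \emph{centre} $c\in\Real^d$ and a vector field $F$, define
\[
J(q,p)=(q,\ p-3(q-c)),\qquad D[F](q,p)=(q+F(p),\ p).
\]
A \emph{word} is a finite sequence of the letters $J$ and $D[F]$. For each $c$ it defines a volume-preserving map. A word is \emph{linear} if every $F$ is linear. It is \emph{convex} if every $F$ is the gradient of a convex function of the form $\varphi+a|p|^2/2$, with $\varphi\in C_c^\infty$ and $a\ge0$. Below, ``short'' means of length at most an absolute constant.

\begin{lem}
\label{lem:words}
The following hold with words that do not depend on $c$.
\begin{enumerate}
\item[(a)] Let $E$ be any matrix and let $M$ be diagonal with $\det M=1$. A short linear word defines $(q,p)\mapsto(q+Ep,Mp)$. The reversed word defines $(q,p)\mapsto(q+EM^{-1}p,M^{-1}p)$.
\item[(b)] For $\varphi\in C_c^\infty$, a short convex word defines $D[\nabla\varphi]$, and so does its reverse.
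\item[(c)] A short convex word that begins and ends with $J$ defines the identity, and so does its reverse.
\end{enumerate}
\end{lem}
\begin{proof}
Use the coordinate $x=3(q-c)$, so that $J(x,p)=(x,p-x)$. Let $\iota(x,p)=(-x,p)$. Conjugation by $\iota$ inverts every letter. So if a word defines $T$, its reverse defines $\iota T^{-1}\iota$. This gives all the claims about reversed words.

Write $D_E(x,p)=(x+Ep,p)$, which is a letter. The convex word $S=D_IJD_I$ maps $(x,p)$ to $(p,-x)$. Hence $J_E:=S^3D_ES$ maps $(x,p)$ to $(x,p-Ex)$.

For $a>0$, the map $D_{aI}J_{I/a}$ acts on each coordinate pair with trace $1$ and determinant $1$. Its sixth power is therefore the identity. Taking $a=1$ shows that $(JD_I)^6(D_IJ)^6$ is a word as in (c). It also follows that $D_{-aI}=J_{I/a}(D_{aI}J_{I/a})^5$ is defined by a convex word. For large $a$ the function $\varphi+a|p|^2/6$ is convex, and its letter composed with $D_{-aI}$ is $D[\nabla\varphi]$. This proves (b).

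For invertible $E$, the map $w_E=D_EJ_{E^{-1}}D_E$ sends $(x,p)$ to $(Ep,-E^{-1}x)$. Thus $Z_E=w_Ew_{-I}$ sends it to $(Ex,E^{-1}p)$. For invertible $E$ and $\Pi$ we obtain
\[
Z_{(E\Pi)^{-1}}Z_EZ_\Pi(x,p)=(x,\ E\Pi E^{-1}\Pi^{-1}p).
\]
Let $\Pi$ be the cyclic shift $e_j\mapsto e_{j+1}$, and let $E$ be diagonal with $E_{jj}=M_{11}\cdots M_{jj}$. Since $\det M=1$, the commutator equals $M$. One more letter $D$, applied first, gives (a).
\end{proof}

\begin{lem}
\label{lem:lusin}
For every matrix $E$ and all $r,\epsilon>0$, there is $\varphi\in C_c^\infty$ such that $|\nabla\varphi(p)-Ep|\le\epsilon$ on $\{|p|\le r\}$, outside a set of measure at most $\epsilon$.
\end{lem}
\begin{proof}
Cover the ball by a fine grid of cubes with centres $p_k$. Let $\chi_k$ be a smooth function that is supported inside the $k$th cube and equals $1$ on a slightly smaller cube. Take $\varphi(p)=\sum_k\chi_k(p)\langle Ep_k,p\rangle$.
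\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

After a rotation we may assume that $\theta=e_1$. Here $p_1$ denotes the first coordinate of $p$. A \emph{query} is the update $p\leftarrow p-\nabla U(q)$, and a \emph{half query} is $p\leftarrow p-\frac12\nabla U(q)$. The parameters are chosen in the order in which they appear, and none of them depends on $U\in\calU$.

\textbf{Step 1: writing the splitting with unit kicks.}
Replace each $\Kick(0)$ by $\Kick(1),\Drift(0),\Kick(-1)$. In the middle of the splitting, insert the identity
\[
\Kick(-\tfrac12),\ \Drift(0),\ \Kick(1),\ \Drift(0),\ \Kick(-\tfrac12).
\]
After at most tripling $N$, we may thus assume that all $b_i\ne0$ and that $\Psi_U$ is
\[
\Kick(b_1),\Drift(a_1),\dots,\Drift(a_N),\ \Kick(1),\ \Drift(a_N),\dots,\Drift(a_1),\Kick(b_1).
\]
Starting from $|z|\le r$, all states of this sequence lie in a ball of some radius $r_1\ge r$. By strong convexity, the set $\{|\partial_1U|\le10t\}$ meets each line parallel to $e_1$ in length at most $20t/\ell$. The maps preserve volume. We can therefore fix $t>0$ such that $|\partial_1U|>10t$ at every kick, except for initial points in a set of measure $\epsilon/2$. We discard these points.

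Put $\tau_1=1/2$ and $\tau_i=1$ for $i>1$. For each $i\le N$ we choose diagonal matrices with
\[
\tau_iB_{2i-1}+B_{2i}=b_iI,\qquad\det B_{2i-1}=\det B_{2i}=1,
\]
whose first entries have modulus at least $r_1/t$. To see that they exist, drop the index and take $B=\mathrm{diag}(\lambda,x,y,\frac b{2\tau},\dots,\frac b{2\tau})$. The determinant conditions for $B$ and $bI-\tau B$ read
\[
xy=\epsilon_1,\qquad(b-\tau x)(b-\tau y)=\epsilon_2,
\]
where $\epsilon_1,\epsilon_2\to0$ as $\lambda\to\infty$. They prescribe $xy\to0$ and $x+y\to b/\tau\ne0$, so real solutions exist for large $\lambda$. Set $B_{2N+1}=I$ and $\Lambda=B_1$.

In \emph{frame} $j$, the momentum $p$ represents the velocity $v=B_jp$. A query in this frame changes $v$ by $-B_j\nabla U$. Put $\alpha_{2i-1}=0$ and $\alpha_{2i}=a_i$. For $j\le 2N$ define the \emph{transfers}
\begin{align*}
T_j(q,p)&=(q+\alpha_jB_jp,\ B_{j+1}^{-1}B_jp),\\
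T_j^\flat(q,p)&=(q+\alpha_jB_{j+1}p,\ B_j^{-1}B_{j+1}p).
\end{align*}
They perform $\Drift(\alpha_j)$ and pass from frame $j$ to frame $j+1$, or back. In the variables $(q,\Lambda p)$, the map $\Psi_U$ is therefore exactly
\begin{equation}
\label{eq:ideal}
\text{half query},\ T_1,\ \text{query},\dots,T_{2N},\ \text{query},\ T^\flat_{2N},\dots,\text{query},\ T_1^\flat,\ \text{half query}.
\end{equation}

Each $\Kick(b_i)$ has become two queries at the same $q$, separated by an odd transfer. Before the first query and after the second we have $|v|\le r_1$, and hence $|p_1|\le t$. So $p_1$ has the sign of $-\partial_1U$ after the first query, and the sign of $\partial_1U$ before the second. This gives the following property of \eqref{eq:ideal}.
\begin{itemize}
\item[(F)] An odd transfer starts and ends with $|p_1|\ge4t$, and the two signs of $p_1$ are opposite. An even transfer has $|p_1|\le t$ at each end that is not in frame $2N+1$.
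\end{itemize}
Property (F) will allow $\nabla V$ to tell whether a query is about to be made or has just been made.

\textbf{Step 2: writing the transfers as convex words.}
By Lemma~\ref{lem:words}(a), $T_j$ is defined by a short linear word and $T_j^\flat$ by its reverse. For $j=1$ we take a word whose first letter is $D[p\mapsto\Lambda^2p]$. This is possible because what remains of $T_1$ again has the form in (a). We call this letter \emph{special}.

Each of the $4N$ transfers may use either of the two centres
\[
-\tfrac13(2c_++c_-),\qquad-\tfrac13(c_++2c_-).
\]
Both have norm at most $G$. With these centres, $J$ is the succession of three updates
\begin{equation}
\label{eq:far}
p\leftarrow p-(q+c_\pm),\qquad\text{with signs }(+,-,+)\text{ or }(-,+,-).
\end{equation}

For every choice of centres, all states of the resulting sequence of letters and queries lie in a ball of some radius $r_2$. Replace each linear letter $D$, other than the special one, by $D[\nabla\varphi]$ from Lemma~\ref{lem:lusin}, with radius $r_2+1$ and tolerance $\epsilon'$. Use the same $\varphi$ in the reversed word.

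The original maps are uniformly Lipschitz. So the new trajectory stays within $O(\epsilon')$ of the original one until its momentum first falls in an exceptional set. By volume preservation, this happens only for initial points in a set of measure $O(\epsilon')$. Take $\epsilon'$ small, and take a union over the finitely many choices of centres. After we discard another set of measure $\epsilon/2$, the following holds for all these choices:
\begin{equation}
\label{eq:close}
\begin{gathered}
\text{before and after each query, $p$ is within $t/2$ of its value in \eqref{eq:ideal},}\\
\text{and the final $(q,\Lambda p)$ is within $\epsilon/2$ of $\Psi_U(z)$.}
\end{gathered}
\end{equation}

Now expand each $D[\nabla\varphi]$ by Lemma~\ref{lem:words}(b). Set the special letter aside and pad both ends of each word by Lemma~\ref{lem:words}(c). Merge adjacent letters $D$, and insert $D[0]$ between adjacent letters $J$. None of this changes the maps. We obtain short convex words $w_1,\dots,w_{2N}$ of the form
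\[
J,\ D,\ J,\ \dots,\ D,\ J .
\]
The \emph{model} is the sequence \eqref{eq:ideal} with these words and their reverses in place of the transfers. It includes the special letter next to each half query, and $J$ is split as in \eqref{eq:far}. The model satisfies \eqref{eq:close}, and all its maps are uniformly Lipschitz. Fix $\rho\ge r\|\Lambda^{-1}\|$ such that all its states have norm at most $\rho-1$.

\textbf{Step 3: a network of reference momenta.}
The model uses different drifts at different times, whereas the leapfrog integrator has only one function $V$. We shall place the different drifts at distant points of momentum space.

Create \emph{stops} $1,\dots,2N+1$, one for each frame. If $j$ is even, join stop $j$ to stop $j+1$ by one \emph{route}. If $j$ is odd, join them by two routes, called positive and negative. Each route carries a copy of $w_j$. It has one \emph{hop} for each letter $J$, and between consecutive hops it has one \emph{control} for the letter $D$ that separates them. Stops and controls are called \emph{stations}.

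Number the stations $0,1,2,\dots$, beginning with stop $1$. Place station $i$ at $S=\kappa u_ie_2$, where $u_0=0$, $u_i=3^i$ for $i\ge1$, and $\kappa>0$ is small.

Give each hop a number $s$ with $1<|s|<3/2$, all with distinct moduli. Take $s<0$ on negative routes and $s>0$ on all others. Make the moduli on even routes smaller than those on odd routes. A hop from station $S$ to station $S'$ passes through the reference momenta
\[
S,\qquad-se_1,\qquad se_1,\qquad S'.
\]
The two middle points are called \emph{relays}. Stations and relays are the \emph{nodes}, and they are distinct points.

In the tails, a kick at position $Q$ changes the momentum by about $-Q$. The three kicks of the hop must therefore occur at the reference positions
\begin{equation}
\label{eq:Q}
se_1+S,\qquad-2se_1,\qquad se_1-S'.
\end{equation}
Queries occur at reference position $0$. The reference velocity at a node is the next reference position minus the previous one:
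\begin{equation}
\label{eq:F}
\begin{array}{ll}
3\beta e_1-S&\text{at a relay $\beta e_1$ adjacent to station $S$},\\
(s'-s)e_1+2S&\text{at a control $S$ between hops $s$ and $s'$},\\
se_1+S&\text{at a stop $S$, for a route whose first hop $s$ leaves $S$},\\
-se_1+S&\text{at a stop $S$, for a route whose last hop $s$ enters $S$}.
\end{array}
\end{equation}
When a route is travelled backwards, the positions \eqref{eq:Q} change sign and their order is reversed. The velocities \eqref{eq:F} stay the same.

To each node $P$ we attach a smooth convex function $\ell_P$ with $\ell_P(0)=0$. At a relay, at a control and at the last stop, $\ell_P$ is linear with gradient \eqref{eq:F}.

Every other stop meets two odd routes. Their velocities have first coordinates $\beta_-<0<\beta_+$. The stop also meets one even route, whose velocity has first coordinate $\beta_0$; at stop $1$ there is no even route and we put $\beta_0=0$. Our choice of moduli gives $\beta_-<\beta_0<\beta_+$. So there is a smooth convex function $h$ with $h(0)=0$ and
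\[
h'=\beta_-\ \text{on }(-\infty,-3t],\qquad h'=\beta_0\ \text{on }[-2t,2t],\qquad h'=\beta_+\ \text{on }[3t,\infty).
\]
At such a stop we set $\ell_P(p)=h(p_1)+\langle S,p\rangle$.

\textbf{Step 4: the kinetic energy.}
We first assign a height $\nu_P$ to each node. A relay $\beta e_1$ has height $3\beta^2/2$. At station $i$ the second coordinate of the velocity is $\kappa y_i$, where $y_i\in\{u_i,2u_i\}$. The sequences $u_i$ and $y_i$ are both strictly increasing. Hence there is a strictly convex $C^1$ function $\psi$ with $\psi(0)=0$ and $\psi'(u_i)=y_i$. Station $i$ has height $\kappa^2\psi(u_i)$.

Put $\ell_P^\infty(p)=\lim_{R\to\infty}\ell_P(Rp)/R$. We claim that, for small $\kappa$,
\begin{equation}
\label{eq:gap}
\nu_{P'}-\nu_P-\ell_P^\infty(P'-P)>0\qquad\text{for all nodes }P\ne P'.
\end{equation}
There are four cases.
\begin{itemize}
\item For two relays, the left side is $\frac32(\beta'-\beta)^2$.
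\item For two stations, it is $\kappa^2[\psi(u')-\psi(u)-\psi'(u)(u'-u)]$.
\item For a relay $P=\beta e_1$ and a station $P'$, it is $\frac32\beta^2+O(\kappa^2)$.
\item For a station $P$ and a relay $P'=\beta e_1$, it is at least $\frac32\beta^2-\frac32|\beta|+O(\kappa^2)$, and $|\beta|>1$.
\end{itemize}
Fix $\kappa$ so that \eqref{eq:gap} holds and every station has $|S|\le\gamma/2$.

Next we attach a local potential $v_P$ to each node. At a control it is the convex function of its letter $D$. At stop $1$ it is $|\Lambda p|^2/2$. At all other nodes it is $0$. We make $v_P$ Lipschitz without changing it on $\{|p|\le\rho\}$. To do so, replace $|\cdot|^2/2$ by a smooth convex radial function that agrees with it on a sufficiently large ball and is affine in the radius near infinity. The ball is taken to contain the supports of all the functions $\varphi$, so $v_P$ remains convex.

For a large number $R$, define
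\begin{equation}
\label{eq:V}
\begin{gathered}
V_P(RP+p)=R^2\nu_P+R\,\ell_P(p)+v_P(p),\\
V(p)=\log\sum_Pe^{V_P(p)}+\frac{|p|^2}{R^2}.
\end{gathered}
\end{equation}
Each $V_P$ is smooth and convex, with bounded derivatives of orders one to three. Hence $V$ is regular.

By \eqref{eq:gap}, on the ball of radius $\rho$ about $RP$ the function $V_P$ exceeds every other $V_{P'}$ by $cR^2-O(R)$, for some $c>0$. Therefore, as $R\to\infty$,
\begin{equation}
\label{eq:gradV}
\nabla V(RP+p)=R\,\nabla\ell_P(p)+\nabla v_P(p)+o(1)\qquad\text{uniformly for }|p|\le\rho .
\end{equation}
If $|\Lambda p|\le r$, then $|p|\le\rho$ and $|p_1|\le t$. At stop $1$ we have $P=0$, $\nu_P=0$ and $h(p_1)=0$. So $V(p)=|\Lambda p|^2/2+o(1)$ on this set, which proves (i).

\textbf{Step 5: the leapfrog trajectory follows the model.}
Let $Q$ be one of the positions \eqref{eq:Q}, or its negative. Assumption~\ref{asm:tail} gives
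\begin{equation}
\label{eq:gradU}
\nabla U(RQ+x)=RQ+x+c_\pm+o(1)\qquad\text{uniformly for }|x|\le\rho,\ U\in\calU,
\end{equation}
where the sign is that of the first coordinate of $Q$.

Take an initial point that has not been discarded. Its itinerary runs from stop $1$ to stop $2N+1$ and back. For each odd transfer it uses the route whose departure velocity has a first coordinate of the same sign as $p_1$ in \eqref{eq:ideal}. All hops of a route have the same sign. The itinerary therefore fixes one centre for each transfer, and we consider the model with these centres.

We show by induction that each leapfrog state has the form $(RQ+x,RP+p)$, where $(Q,P)$ follows the itinerary and $(x,p)$ is within $o(1)$ of the model. Adjacent half kicks are merged, so that kicks and drifts alternate.

\emph{Kicks.} If $Q=0$, the kick is a query, or a half query at the two ends. If $Q\ne0$, then by \eqref{eq:gradU} the kick replaces $P$ by the next node $P-Q$. It acts on $(x,p)$ as one of the updates \eqref{eq:far}, up to $o(1)$.

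\emph{Drifts.} By \eqref{eq:gradV}, a drift adds $\nabla\ell_P(p)$ to $Q$ and $\nabla v_P(p)+o(1)$ to $x$. The second change is the model's letter at a control, the special letter at stop $1$, and nothing at the other nodes. It remains to check that $\nabla\ell_P(p)$ is the velocity \eqref{eq:F} of the current route. This is automatic where $\ell_P$ is linear. At the other stops we use (F) and \eqref{eq:close}.
\begin{itemize}
\item On an even route we have $|p_1|<2t$, which selects $\beta_0$.
\item On an odd route we have $|p_1|>3t$. The departure velocity is correct by the choice of the itinerary. By \eqref{eq:F}, the velocities at the two ends of the route have first coordinates of opposite signs. By (F), so do the two values of $p_1$. Hence the arrival velocity is correct as well.
\end{itemize}
At the last stop the velocity is the same before and after the query. This sends the trajectory back along the route by which it came.

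The number of steps and the Lipschitz constants of the model do not depend on $R$. So the accumulated error is $o(1)$, uniformly in $U$ and in the initial point. This completes the induction.

The trajectory ends with $Q=P=0$. For large $R$, \eqref{eq:close} now gives (ii). The two routes of an odd transfer have equal length, so all itineraries take the same number $K$ of steps. Each consists of $4N$ short words, and hence $K\le C_0N$. \qed

\section{Proof of Lemma~\ref{lem:high}}
\label{app:high}

Fix an integer $k\ge1/\epsilon$. Constants $C$ depend only on $k$ and the sequence $M_0,M_1,\dots$. Put $\bar d=d+m$ and $\lambda=\log(\bar d/\delta)$. Let $A$, $L$ and $G$ be as in Lemma~\ref{lem:ridge}, and let $T=1/(2\sqrt L)$.

\textbf{The exact flow.}
Let $\mu_j$ be the law after $j$ alternating iterations from $\calN(0,I)$, with Gaussian momenta and the exact flow for time $T$. Let $f_j=d\mu_j/d\pi$, and let $q_T(q,v)$ be the position at time $T$. Each of the two motions acts on relative densities by the self-adjoint operator $f\mapsto\ex_vf(q_T(\cdot,v))$.

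We use the contraction lemma of Chen and Vempala~\cite{CV}: if $U\in\calS_{1,L}$ and $T\le1/(2\sqrt L)$, then
\[
|q_T(q,v)-q_T(q',v)|^2\le(1-T^2/4)\,|q-q'|^2 .
\]
The function $\log f_0=W+\text{const}$ is $G$-Lipschitz. Hence $\log f_j$ is Lipschitz with constant $G(1-T^2/4)^j$. The logarithmic Sobolev inequality for $\pi$ and Pinsker's inequality give $d_{TV}(\mu_j,\pi)\le G(1-T^2/4)^j$. Fix $n\le C\lambda$ for which this is at most $\delta/2$.

Introduce the norm
\[
\tvert x\tvert=\max\{\|Ax\|_\infty,\ |x|/\sqrt{\bar d}\},
\]
and extend it to tuples of vectors by taking the maximum. By Duhamel's formula,
\[
q_T=q\cos T+v\sin T-\int_0^T\sin(T-s)\nabla W(q_s)\,ds .
\]
By induction, a sample from $\mu_j$ is the sum of a standard Gaussian vector and a vector $A^T\xi$ with $\|\xi\|_\infty\le M_1$. Let $F_j$ be the density of $Z=(q,v,v')\sim\mu_j\otimes\calN(0,I)^{\otimes2}$. Gaussian tail bounds give
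\begin{equation}
\label{eq:good}
\tvert Z\tvert\le C\sqrt\lambda\qquad\text{with probability at least }1-\delta/(8n).
\end{equation}

\textbf{The integrator.}
By~\cite{CG,Yoshida} there is a palindromic splitting of order $2k$, with coefficients proportional to a step $h$ and with a number of stages that depends only on $k$. Order $2k$ means that its first $2k$ derivatives in $h$ at $h=0$ agree with those of the exact flow. Let $\Psi_U$ consist of $T/h$ such steps, where $T/h$ is an integer. It is palindromic and has $N\le C/h$ stages.

The $i$th derivative of $\nabla W$ in the directions $y_1,\dots,y_i$ is $A^T\xi$, where
\[
\xi_j=\phi_j^{(i+1)}(\langle A_j,q\rangle)\prod_{l\le i}\langle A_j,y_l\rangle .
\]
Also $\tvert A^T\xi\tvert\le C\|\xi\|_\infty$. Thus, in the norm $\tvert\cdot\tvert$, the field $\nabla W$ and its derivatives up to order $2k+1$ are bounded by $C$.

By the chain rule, the derivative of order $2k+1$ in $h$ of one step from $z$ is at most $C(1+\tvert z\tvert)^{2k+1}$ for $h\le1$. The same bound holds for the exact flow. Taylor's formula bounds the local error by $C(1+\tvert z\tvert)^{2k+1}h^{2k+1}$. Up to time $T$ the exact flow is $C$-Lipschitz, and both trajectories have norm at most $C(1+\tvert z\tvert)$.

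Let $\Gamma$ and $\Gamma_*$ be the maps \eqref{eq:Gamma} for $\Psi_U$ and for the exact flow. Summing the local errors shows that, on the event \eqref{eq:good},
\[
|\Gamma_*^{-1}\Gamma Z-Z|\le C\sqrt{\bar d}\,\lambda^{k+1/2}h^{2k},
\]
and both points lie in a Euclidean ball of radius $C\sqrt{\bar d\lambda}$.

\textbf{Comparison of the chains.}
On that ball, the gradients of $\log F_j$ and of the total energy are at most $C\sqrt{\bar d\lambda}$. The map $\Gamma_*$ conserves the total energy. So the rejection probability of $\calQ_U$ under $\mu_j$ is at most
\[
\frac{\delta}{8n}+C\bar d\,\lambda^{k+1}h^{2k}.
\]
By \eqref{eq:transport}, the same expression bounds the total variation distance between the laws of $\Gamma Z$ and $\Gamma_*Z$. Hence
\[
d_{TV}(\mu_j\calQ_U,\mu_{j+1})\le\frac\delta{4n}+C\bar d\,\lambda^{k+1}h^{2k}.
\]
This is at most $\delta/(2n)$ for a step size with $1/h\le C(\bar d\lambda^{k+2}/\delta)^{1/(2k)}$. Summing over $j<n$ gives $d_{TV}(\mu_0\calQ_U^n,\mu_n)\le\delta/2$, and therefore $d_{TV}(\mu_0\calQ_U^n,\pi)\le\delta$. Finally, $nN\le C\lambda/h\le C(\bar d/\delta)^{\epsilon}$, because $1/(2k)\le\epsilon/2$. \qed

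\end{document}
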